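# Derivative-free methods for nonlinear programming with a fixed Monte Carlo sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study constrained problems in $n$ variables whose functions are expectations of bounded, possibly discontinuous simulators. One Monte Carlo sample is used for the whole computation. We assume that the expectations have Lipschitz gradients, that a step of length at most $\varepsilon$ changes each simulator by at most $\omega$ in mean square, and that the lower-level constraints define a compact set. A simplex gradient that adapts to the sample lets an Augmented Lagrangian method reach an $\varepsilon$-KKT point of the true problem, or an approximate stationary point of the infeasibility, from $O\big(n\log(1/\varepsilon)(\omega\varepsilon^{-4}+\sqrt n\,\varepsilon^{-2})\big)$ sample points. When the first term dominates, $\varepsilon$ is small and $n$ exceeds a constant, this is optimal up to the logarithm. If the sample must serve all lower-level sets at once, the logarithm is necessary too. Under the same requirement, methods that use only polynomially many values of the sample average need a sample that is larger by a factor of almost $n$.

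**Mathematical subject classification:** 90C30, 90C56, 90C15, 65C05.

**Key words:** derivative-free optimization, Augmented Lagrangian, Monte Carlo volumes, simplex gradients, sample size.

## 1 Introduction

In many applications the objective function and the constraints are volumes or probabilities computed by simulation. Diniz-Ehrhardt, Martínez and Pedroso [9] tested their derivative-free Augmented Lagrangian method on problems of this kind. They estimated areas by counting random points, with the same seed at every evaluation. The resulting functions are discontinuous and fall outside their theory, yet the method found apparent local minimizers. We ask how large a fixed sample must be to yield an approximate KKT point of the *true* problem, and how it should be used.

We consider the problem

$$\text{Minimize } f(x)\ \text{ subject to }\ c_i(x)=0\ (i\in E),\quad c_i(x)\le 0\ (i\in I),\quad x\in\Omega. \tag{1}$$

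Here $E$ and $I$ partition $\{1,\dots,m\}$, the lower-level set $\Omega\subset\mathbb R^n$ is nonempty and compact, and

$$f(x)=\mathbb E\,F_0(x,\xi),\qquad c_i(x)=\mathbb E\,F_i(x,\xi)-b_i$$

with known constants $b_i$. The *simulators* $F_i$ are measurable, take values in $[0,1]$, and can be evaluated at any point of $\mathbb R^n$. The *sample* consists of independent copies $\xi_1,\dots,\xi_N$ of $\xi$, drawn once. We fix a tolerance $\varepsilon\in(0,1/2]$ and require the following of each simulator $F$.

**Assumption A.** *The function $\mathbb E F(\cdot,\xi)$ has a 1-Lipschitz gradient on $\mathbb R^n$, and*

$$\mathbb E\,[F(x,\xi)-F(y,\xi)]^2\le\omega\quad\text{whenever}\quad\|x-y\|\le\varepsilon .$$

The Lipschitz constant is normalized by scaling $x$. The second condition always holds with $\omega=1$, so no continuity of $F(\cdot,\xi)$ is needed.

A simulator with values in $\{0,1\}$ will be called a *volume simulator*: it reports whether the random point $\xi$ lies in a figure with parameters $x$. If

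$$\Pr[F(x,\xi)\ne F(y,\xi)]\le\|x-y\|\quad\text{for all }x,y, \tag{2}$$

then $\omega=\varepsilon$ is a valid choice.

For this summary, let $\Omega$ lie in the unit ball, fix $m$, and put $H=n\log(1/\varepsilon)$. Theorem 2 shows that a sample of size

$$N=O\Big(H\Big(\frac{\omega}{\varepsilon^4}+\frac{\sqrt n}{\varepsilon^2}\Big)\Big) \tag{3}$$

gives, with high probability, an $\varepsilon$-KKT point or an approximate stationary point of the infeasibility. One sample works for all lower-level sets and all starting points simultaneously. For volumes that satisfy (2), with $n\le\varepsilon^{-2}$, the size is $O(n\varepsilon^{-3}\log(1/\varepsilon))$.

The main tool is a gradient approximation that uses $(n+1)N$ evaluations, exactly as many as forward differences of the sample average. Each sample point receives its own simplex, which is stretched along the directions in which the earlier estimates were large.

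We also prove the following lower bounds, up to absolute constants. They hold for volume simulators with $m=0$, when $\varepsilon$ is small, $n$ exceeds a constant, and $\omega\le1$ exceeds a constant multiple of $\varepsilon^2$. We write $\ell=\log(Q/\varepsilon)$.

| Information available to the method | The ball $\Omega$ | Necessary size |
|---|---|---|
| the entire functions $F(\cdot,\xi_k)$ | is fixed | $n\omega/\varepsilon^4$ |
| the entire functions $F(\cdot,\xi_k)$ | may depend on the sample | $H\omega/\varepsilon^4$ |
| $Q$ values $F(x,\xi_k)$ | may depend on the sample | $H\sqrt{n/\ell}\,/\varepsilon^2$ |
| $Q$ values of the sample average | may depend on the sample | $(n/\ell)\,H\omega/\varepsilon^4$ |

By the second and third rows, both terms of (3) are needed for a simultaneous guarantee at polynomial cost, the second up to $\sqrt\ell$. The last row concerns the usual practice, followed in [9], of passing the simulated volume to a derivative-free solver. When the first term of (3) dominates, this practice loses a factor $n/\ell$ for that guarantee, whichever solver is used.

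Sample sizes linear in $n$ are classical when the sampled problem is solved globally; see [18] for chance constraints. The accuracy $N^{-1/3}$ that corresponds to (2) is the cube-root rate of Kim and Pollard [16], studied in growing dimension for half-spaces in [19]. Global minimization of a discontinuous black box, however, may take exponentially many evaluations.

Polynomial methods that regard the sample average as a perturbed smooth function were given in [15, 25]. They need the perturbation to shrink by a further power of $n$. Such a loss cannot be avoided for arbitrary perturbations [15, 20]. Our results show that the loss persists for Monte Carlo errors, in the simultaneous sense above, and that access to individual sample points removes it from the term $H\omega/\varepsilon^4$.

Another line of work counts evaluations instead of sample points; see [24] for tight bounds with Lipschitz sample paths. For non-Lipschitz paths, Ha, Shashaani and Pasupathy [13] obtain $\tilde O(\varepsilon^{-5})$ evaluations with new random numbers at each iteration. They leave open the analysis of random numbers that are kept across iterations.

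Section 2 collects auxiliary facts. Section 3 presents the gradient approximation, and Section 4 the method for problem (1). The lower bounds are proved in Section 5. Section 6 discusses the scope of the results.

**Notation**

- $\|\cdot\|$ is the Euclidean norm or its operator norm, and $B(x,r)$ is a closed ball.
- $e^1,\dots,e^n$ are the coordinate vectors, and $I_n$ is the identity matrix.
- $K=\{\lambda\in\mathbb R^m:\lambda_i\ge0\text{ for }i\in I\}$, and $v_+$ is the projection of $v$ onto $K$. Thus $\|c(x)_+\|$ measures infeasibility.
- $\mathcal N_\Omega(x)$ is the Fréchet normal cone. If $\Omega$ is given by smooth constraints that satisfy a constraint qualification at $x$, this is the usual cone of KKT combinations of their gradients.

## 2 Preliminary results

We use the following classical facts; see [3, 4, 6].

**(F1)** For symmetric matrices $A$ and $B$, $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ (Golden–Thompson).

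**(F2)** The unit sphere of $\mathbb R^n$ contains a set $\mathcal V$ of at most $5^n$ points such that $\|u\|\le2\max_{v\in\mathcal V}v^Tu$ for all $u$.

**(F3)** If $v$ is uniform on the unit sphere, $\|z\|\le1$ and $s>0$, then $\Pr[v^Tz\ge s]\le e^{-ns^2/2}$.

**(F4)** Consider the average of $N$ independent copies of a random variable. If the variable lies in $[0,1]$, the average is within $\sqrt{h/(2N)}$ of the mean (Hoeffding). If it lies in $[-1,1]$ and has variance at most $\sigma^2$, the average is within $\sigma\sqrt{2h/N}+4h/(3N)$ of the mean (Bernstein). Each bound fails with probability at most $2e^{-h}$.

**(F5)** For probability measures $P,P_0$ and an event $\mathcal E$, the Kullback–Leibler divergence satisfies $\mathrm{KL}(P\|P_0)\ge P(\mathcal E)\log(1/P_0(\mathcal E))-\log2$.

**Lemma 1.** *Let $F$ satisfy Assumption A, with mean $f$, and let $0<\delta\le\varepsilon$. Then $\|\nabla f\|\le1$ and, for all $x,y$,*

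$$\mathbb E\,[F(x,\xi)-F(y,\xi)]^2\le\omega\,(1+\|x-y\|/\delta)^2. \tag{4}$$

**Proof.** Taylor's inequality gives $1\ge f(x+\nabla f(x))-f(x-\nabla f(x))\ge\|\nabla f(x)\|^2$. For (4), divide the segment into $\lceil\|x-y\|/\delta\rceil$ equal parts and apply the triangle inequality in $L^2$. □

We say that $x\in\Omega$ is an *$\varepsilon$-KKT point* of (1) if some $\lambda\in K$ satisfies

$$\operatorname{dist}\big(-\nabla f(x)-\nabla c(x)\lambda,\ \mathcal N_\Omega(x)\big)\le\varepsilon, \tag{5}$$

$$\|c(x)_+\|\le\varepsilon,\qquad\lambda_i=0\ \text{ for all } i\in I\text{ with }c_i(x)<-\varepsilon. \tag{6}$$

Given a penalty parameter $\rho>0$, a multiplier estimate $\bar\lambda$ and a safeguard $\Lambda>0$, define

$$\Psi(v)=\max\Big\{\lambda^Tv-\frac{\|\lambda-\bar\lambda\|^2}{2\rho}\ :\ \lambda\in K,\ \|\lambda\|\le\Lambda\Big\}.$$

The maximizer is the projection of $w=\bar\lambda+\rho v$ onto $K\cap B(0,\Lambda)$. Hence $\Psi$ is convex, differentiable and $\Lambda$-Lipschitz, with

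$$\nabla\Psi(v)=\frac{w_+}{\max\{1,\|w_+\|/\Lambda\}}. \tag{7}$$

Wherever $\|w_+\|\le\Lambda$, the function $f+\Psi\circ c$ is the Powell–Hestenes–Rockafellar Augmented Lagrangian used in [1, 9], up to an additive constant.

## 3 Simplex gradients adapted to the sample

Along with the sample, we draw independent, uniformly distributed orthogonal matrices $O_1,\dots,O_N$ of order $n$. They also remain fixed, so the output below is a deterministic function of $x$.

**Algorithm 1 (Sample-adapted simplex gradient)**

The data are a simulator $F$, a point $x$ and a radius $\delta>0$. Set $S_0=0\in\mathbb R^{n\times n}$ and execute Steps 1–3 for $k=1,\dots,N$.

**Step 1.** *Choose the shape.* Put

$$W_k=\frac{e^{S_{k-1}}}{\operatorname{tr}e^{S_{k-1}}},\qquad A_k=(I_n+nW_k)^{1/2}.$$

**Step 2.** *Evaluate one sample point on the simplex.* Compute $\Delta_k\in\mathbb R^n$, where

$$[\Delta_k]_j=F(x+\delta A_kO_ke^j,\xi_k)-F(x,\xi_k).$$

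**Step 3.** *Update.* Put

$$a_k=\frac1{\sqrt n}A_k^{-1}O_k\Delta_k,\qquad S_k=S_{k-1}+a_ka_k^T.$$

At the end, return $G(x)=\dfrac{\sqrt n}{\delta N}\displaystyle\sum_{k=1}^Na_k$.

The vector $\sqrt n\,a_k/\delta$ is the simplex gradient [8] of $F(\cdot,\xi_k)$ at the points of Step 2. The algorithm needs $(n+1)N$ evaluations and $N$ symmetric eigendecompositions of order $n$.

Its ingredients come from several sources. Spherical and ellipsoidal smoothing appear in [12, 21], random orthogonal directions in [17], and adaptive sampling covariances in [14]. The formula for $W_k$ and its potential argument are those of matrix multiplicative weights [2, 23], which were used for outlier detection in [10]. Here the weights decide where each sample point is evaluated.

**Theorem 1.** *Let $F$ satisfy Assumption A, with mean $f$. Let $x\in\mathbb R^n$, $0<\delta\le\varepsilon$ and $h\ge n$. With probability at least $1-(5^n+1)e^{-h}$,*

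$$\|G(x)-\nabla f(x)\|\le\sqrt2\,\delta+\frac{20}{\delta}\sqrt{\frac{\omega h}{N}}+\frac{8\sqrt n\,h}{\delta N}. \tag{8}$$

**Proof.** Write $\mathbb E_k$ for expectation conditional on $(\xi_j,O_j)_{j<k}$. These variables determine $A_k$. Since $\operatorname{tr}A_k^2=2n$, a uniform unit vector $u$ satisfies

$$\mathbb E_u\|A_ku\|^2=2. \tag{9}$$

*Bias.* Each column of $O_k$ is uniform on the sphere and independent of $\xi_k$. Let $w$ be uniform in the unit ball. By the divergence theorem,

$$\frac{\sqrt n}{\delta}\,\mathbb E_ka_k=\frac n\delta A_k^{-1}\,\mathbb E_u\big[f(x+\delta A_ku)\,u\big]=\mathbb E_w\nabla f(x+\delta A_kw).$$

By (9), this vector lies within $\delta\,\mathbb E_w\|A_kw\|\le\sqrt2\,\delta$ of $\nabla f(x)$.

*Size of $S_N$.* Let $q_k=\|\Delta_k\|^2/n\in[0,1]$. Step 3 gives

$$\|a_k\|^2+n\,a_k^TW_ka_k=\|A_ka_k\|^2=q_k. \tag{10}$$

In particular $\|a_k\|\le1$. Since $e^y\le1+2y$ on $[0,1]$, we have $e^{a_ka_k^T}\preceq I_n+2a_ka_k^T$. By (F1) and (10),

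$$\operatorname{tr}e^{S_k}\le(1+2a_k^TW_ka_k)\operatorname{tr}e^{S_{k-1}}\le e^{2q_k/n}\operatorname{tr}e^{S_{k-1}}.$$

It follows that

$$\|S_N\|\le\log n+\frac2n\sum_{k=1}^Nq_k. \tag{11}$$

By (4) and (9), $\mathbb E_kq_k\le(1+\sqrt2)^2\omega\le6\omega$, so $\mathbb E_ke^{q_k}\le e^{12\omega}$. Markov's inequality gives $\sum_kq_k\le12\omega N+h$, except with probability $e^{-h}$. In that case (11) and $h\ge n$ imply

$$\|S_N\|\le V:=24\omega N/n+4h. \tag{12}$$

*Deviation.* We use an exponential supermartingale of the type found in [11]. Put $\tau=\sqrt{h/V}\le1/2$. Fix a unit vector $v$ and let $X_k=v^Ta_k\in[-1,1]$. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$,

$$\mathbb E_k\exp(\tau X_k-\tau^2X_k^2)\le1+\tau\,\mathbb E_kX_k\le\exp(\tau\,\mathbb E_kX_k).$$

Thus $\exp\sum_k[\tau(X_k-\mathbb E_kX_k)-\tau^2X_k^2]$ has expectation at most one. Except with probability $e^{-h}$,

$$\sum_k(X_k-\mathbb E_kX_k)\le\tau\,v^TS_Nv+h/\tau.$$

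Apply this to every $v$ in the set $\mathcal V$ of (F2), and use (12). With the stated probability,

$$\Big\|\sum_k(a_k-\mathbb E_ka_k)\Big\|\le4\sqrt{hV}\le20\sqrt{\omega Nh/n}+8h.$$

Multiplying by $\sqrt n/(\delta N)$ and adding the bias proves (8). □

The gain comes from the factor $1/n$ in (11), which keeps $n$ out of the middle term of (8). We can therefore afford $h$ of order $n\log(1/\varepsilon)$, which covers every point that an optimization method might visit.

## 4 Augmented Lagrangian method for arbitrary lower-level constraints

Let $\Omega\subset B(0,R)$ with $R\ge1$. Choose a tolerance $\gamma\in(0,1]$ for stationarity of the infeasibility, and define

$$\Lambda=\frac{2+4\sqrt m}{\gamma},\qquad\rho=\frac{\Lambda+2}{\varepsilon},\qquad\kappa=1+\Lambda\sqrt m,\qquad\theta=\frac1{80\kappa\rho}.$$

For $x\in B(0,R)$, let $\bar x$ be its rounding to the grid $(\theta/\sqrt n)\mathbb Z^n$, so that $\|x-\bar x\|\le\theta/2$. Let $g_i(x)$ be the output of Algorithm 1 for $F_i$ at $\bar x$, with $\delta=\theta$. Let $J(x)$ have rows $g_1(x)^T,\dots,g_m(x)^T$, and put

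$$\hat c_i(x)=\frac1N\sum_{k=1}^NF_i(x,\xi_k)-b_i,\qquad\tilde c(x)=\hat c(\bar x)+J(x)(x-\bar x).$$

The next algorithm applies the usual regularized linearization of a composite function [7] to the Augmented Lagrangian.

**Algorithm 2 (Derivative-free Augmented Lagrangian with a fixed sample)**

**Step 1.** *Initialization.* Choose $x\in\Omega$ and $\bar\lambda$ with $\|\bar\lambda\|\le1$.

**Step 2.** *Solve the subproblem.* Find a global solution $d$ of

$$\text{Minimize }\ g_0(x)^Td+\Psi\big(\tilde c(x)+J(x)d\big)+2\kappa\|d\|^2\ \text{ subject to }\ x+d\in\Omega.$$

**Step 3.** *Stop or move.* If $\|d\|<10\theta$, return $x^*=x+d$. Otherwise set $x\leftarrow x+d$ and go to Step 2.

Solving the subproblem requires no further simulation. It is a convex problem when $\Omega$ is convex. For other sets we assume that a solver is available.

**Lemma 2.** *Suppose that $F_0,\dots,F_m$ satisfy Assumption A. Let $\eta\in(0,1)$ and*

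$$h=2n\log\frac{9R}{\theta}+\log\frac{6(m+1)}{\eta},\qquad N\ge1600\,h\Big(\frac{\omega}{\theta^4}+\frac{\sqrt n}{\theta^2}\Big). \tag{13}$$

*Put $r=\tilde c-c$. With probability at least $1-\eta$, for all $x,y\in B(0,R)$ and $i=1,\dots,m$,*

$$\|g_0(x)-\nabla f(x)\|\le3\theta,\qquad\|g_i(x)-\nabla c_i(x)\|\le3\theta, \tag{14}$$

$$|r_i(x)|\le2\theta,\qquad|r_i(x)-r_i(y)|\le\theta\|x-y\|+6\theta^2. \tag{15}$$

**Proof.** The grid cubes centered at the possible points $\bar x$ lie in $B(0,2R)$. The unit ball has volume at most $(2\pi e/n)^{n/2}$, so there are at most $(9R/\theta)^n$ such points.

Apply Theorem 1 and Hoeffding's inequality at each of these points. Apply Bernstein's inequality, with the variance bound (4), to each pair of them. The total probability of failure is at most $6(m+1)(9R/\theta)^{2n}e^{-h}=\eta$. If nothing fails, (13) makes every gradient error at a grid point at most $(\sqrt2+1)\theta$, and gives

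$$|(\hat c_i-c_i)(\bar x)|\le\theta,\qquad|(\hat c_i-c_i)(\bar x)-(\hat c_i-c_i)(\bar y)|\le\theta^2+\theta\|\bar x-\bar y\|.$$

Passing from $\bar x$ to $x$ changes a gradient by at most $\theta/2$. This proves (14). By (14) and Taylor's inequality, $r_i(x)$ differs from $(\hat c_i-c_i)(\bar x)$ by at most $3\theta^2/2+\theta^2/8\le2\theta^2$. Since $\|\bar x-\bar y\|\le\|x-y\|+\theta$, we obtain (15). □

The two outcomes in the next theorem are the customary ones in the absence of a constraint qualification [5].

**Theorem 2.** *Under the hypotheses of Lemma 2, the following holds with probability at least $1-\eta$, simultaneously for all nonempty closed sets $\Omega\subset B(0,R)$ and all choices at Step 1. Algorithm 2 stops within $\theta^{-2}$ iterations, and at least one of these statements is true:*

1. *The point $x^*$ is an $\varepsilon$-KKT point of (1).*
2. *The infeasibility $\varphi=\|c(\cdot)_+\|$ satisfies $\varphi(x^*)\ge\varepsilon/2$ and $\operatorname{dist}(-\nabla\varphi(x^*),\mathcal N_\Omega(x^*))\le\gamma$.*

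*In particular, it suffices to take*

$$N=O\Big(\Big(n\log\frac R\varepsilon+\log\frac1\eta\Big)\Big(\frac{\omega}{\varepsilon^4}+\frac{\sqrt n}{\varepsilon^2}\Big)\Big),$$

*and a run uses $O(nN\varepsilon^{-2})$ evaluations. The constants depend only on $m$ and $\gamma$.*

**Proof.** Assume (14) and (15). The rest of the argument is deterministic.

Suppose that $\|d\|\ge10\theta$. Then, for each $i$,

$$|\tilde c_i(x+d)-\tilde c_i(x)-g_i(x)^Td|\le\tfrac12\|d\|^2+4\theta\|d\|+6\theta^2\le\|d\|^2.$$

Likewise $f(x+d)\le f(x)+g_0(x)^Td+\|d\|^2$. Let $L=f+\Psi\circ\tilde c$. We use the Lipschitz constant of $\Psi$, and then compare $d$ with the zero step in the subproblem:

$$L(x+d)\le f(x)+g_0(x)^Td+\Psi\big(\tilde c(x)+J(x)d\big)+\kappa\|d\|^2\le L(x)-\kappa\|d\|^2.$$

Each such iteration decreases $L$ by at least $100\kappa\theta^2$. The oscillation of $L$ on $B(0,R)$ is at most $1+\Lambda\sqrt m(1+4\theta)\le2\kappa$. Hence there are at most $1+\theta^{-2}/50\le\theta^{-2}$ iterations.

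At the last iteration, put $v=\tilde c(x)+J(x)d$ and $\lambda=\nabla\Psi(v)$. Optimality of $d$ gives

$$-g_0(x)-J(x)^T\lambda-4\kappa d\in\mathcal N_\Omega(x^*).$$

The distance in (5) at $x^*$ is therefore at most $\kappa(3\theta+\|d\|)+4\kappa\|d\|\le53\kappa\theta\le\varepsilon$. Moreover, $|v_i-c_i(x^*)|\le2\theta+30\theta^2+50\theta^2\le3\theta$. Thus $w=\bar\lambda+\rho v$ satisfies

$$\|w-\rho\,c(x^*)\|\le2. \tag{16}$$

If $\|w_+\|\le\Lambda$, then $\lambda=w_+$ by (7), and (16) gives $\varphi(x^*)\le(\Lambda+2)/\rho=\varepsilon$. If $i\in I$ and $c_i(x^*)<-\varepsilon$, then $w_i<2-\rho\varepsilon<0$, so $\lambda_i=0$. This proves (6), and the first statement holds.

If $\|w_+\|>\Lambda$, then $m\ge1$ and $\Lambda\ge6$. By (16), $\varphi(x^*)\ge(\Lambda-2)/\rho\ge\varepsilon/2$. By (7) and (16),

$$\Big\|\frac\lambda\Lambda-\frac{c(x^*)_+}{\varphi(x^*)}\Big\|\le\frac{2\|w_+-\rho\,c(x^*)_+\|}{\|w_+\|}\le\frac4\Lambda.$$

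Divide (5) by $\Lambda$. Since $\nabla\varphi=\nabla c\;c_+/\varphi$, and Lemma 1 gives $\|\nabla f\|\le1$ and $\|\nabla c\|\le\sqrt m$, we obtain

$$\operatorname{dist}(-\nabla\varphi(x^*),\mathcal N_\Omega(x^*))\le\frac{\varepsilon+1+4\sqrt m}{\Lambda}\le\gamma.$$

Finally, $\theta/\varepsilon$ depends only on $m$ and $\gamma$, which gives the stated orders. □

No regularity of $\Omega$ was used. For example, the nonsmooth constraints of [9], which force given points into a union of figures, may be placed in the lower level together with bounds on the variables.

## 5 Lower bounds for minimum volume problems

In this section $m=0$ and $\Omega$ is a ball. A method may be randomized and may do unlimited computation. It knows $n$, $\varepsilon$, $\omega$ and $\Omega$, but not the simulator. We assume that

$$\varepsilon\le1/C,\qquad n\ge C,\qquad C\varepsilon^2\le\omega\le1, \tag{17}$$

where $C$ is a sufficiently large absolute constant. The symbol $c_0$ denotes a positive absolute constant.

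Fix a smooth function $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ that vanishes on $[1,\infty)$. For a unit vector $v$, put $\psi_v(z)=(v^Tz)\,\chi(\|z\|^2)$. Its gradient and Hessian are bounded by an absolute constant $C_1\ge4$. Define

$$\delta=4C_1\varepsilon,\qquad t=4\varepsilon\delta.$$

Then $C_1t/\delta^2=1$, and (17) gives $t\le\omega/8$.

**Lemma 3.** *Let $\nabla f$ be 1-Lipschitz and $\nabla f(x^0)=4\varepsilon v$, where $\|v\|=1$. Every $\varepsilon$-KKT point of $f$ on $B(x^0,\varepsilon)$ has the form $x^0-\varepsilon u$, where $\|u\|=1$ and $u^Tv\ge\sqrt3/2$.*

**Proof.** At such a point, the normal cone lies within $2\varepsilon$ of $-4\varepsilon v$. So the cone is not $\{0\}$. It is therefore an outward radial ray, and its angle with $-v$ is at most $30^\circ$. □

### 5.1 A fixed lower-level set

**Theorem 3.** *Assume (17) and let $\Omega=B(0,\varepsilon)$. Suppose that a method is given the entire functions $F(\cdot,\xi_1),\dots,F(\cdot,\xi_N)$. If it returns an $\varepsilon$-KKT point with probability at least $2/3$ for every volume simulator that satisfies Assumption A, then $N\ge c_0\,n\omega/\varepsilon^4$.*

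**Proof.** Put $p=\omega/4$ and $\tau=2t/p\le1$, and let $v$ be a unit vector. Let $\xi=(U,\zeta,X)$ have independent components: $U$ is uniform on $[0,1]$, $\zeta$ is Bernoulli with mean $p$, and $X$ is Gaussian with mean $\tau v$ and covariance $I_n$. With $z=x/\delta$, define

$$F(x,\xi)=\mathbf 1\big\{U\le\tfrac12(1+\zeta\sin X^Tz)\big\}.$$

Two values of $F(\cdot,\xi)$ differ with probability at most $p$. The mean is

$$f(x)=\frac12+t\,e^{-\|z\|^2/2}\,\frac{\sin(\tau v^Tz)}{\tau}.$$

As a function of $z$, the factor that multiplies $t$ has Hessian norm at most $e^{-\|z\|^2/2}(\|z\|^3+3\|z\|+1)\le4$. Hence Assumption A holds. Also $\nabla f(0)=4\varepsilon v$.

Choose $v$ uniformly and give the method the data $(U_k,\zeta_k,\zeta_kX_k)_{k\le N}$, which determine the sample functions. Let $P$ be the joint law of $v$, the data and the output. Let $P_0$ be the corresponding law when $X$ has mean zero. Then $\mathrm{KL}(P\|P_0)=Np\tau^2/2=2Nt^2/p$.

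Let $\mathcal E$ be the event that the output has the form in Lemma 3. By hypothesis, $P(\mathcal E)\ge2/3$. Under $P_0$ the output is independent of $v$, so (F3) gives $P_0(\mathcal E)\le e^{-3n/8}$. By (F5), $2Nt^2/p\ge n/4-\log2\ge n/8$, which proves the bound. □

### 5.2 One sample for all lower-level sets

Call a method *reliable* if it returns an $\varepsilon$-KKT point with probability at least $2/3$, for every volume simulator that satisfies Assumption A and every rule that selects a ball $\Omega\subset B(0,1)$ as a function of the sample. By Theorem 2, Algorithm 2 is reliable with a sample of size (3).

**Theorem 4.** *Assume (17). Let $Q\ge1$, $H=n\log(1/\varepsilon)$ and $\ell=\log(Q/\varepsilon)$. The sample size of a reliable method obeys the following bounds.*

1. *Even if the method is given the entire sample functions, $N\ge c_0H\omega/\varepsilon^4$.*
2. *If it uses only $Q$ adaptively chosen values $F(x,\xi_k)$, then $N\ge c_0H\sqrt{n/\ell}\,/\varepsilon^2$.*
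3. *If it uses only $Q$ adaptively chosen values of $N^{-1}\sum_kF(\cdot,\xi_k)$, then $N\ge c_0\,(n/\ell)\,H\omega/\varepsilon^4$.*

The proof uses many independent cells, as in lower bounds for uniform estimation [22]. It also hides a slope inside a narrow band, as in [15, 20]. In those works an adversary chooses the perturbation. Here the sampling error itself must cancel the slope, and the next lemma bounds the probability that it does so exactly.

**Lemma 4.** *Let $0<\mu\le p\le1/4$. Let $\zeta_1,\dots,\zeta_N$ be independent variables in $\{-1,0,1\}$ with $\Pr[\zeta_k=\pm1]=(p\pm\mu)/2$. Give each an independent mark $\nu_k$, where $\Pr[\nu_k=\nu]=2^{-\nu}$ for $\nu\ge1$. Put $D=1+\lceil\log_2N\rceil$. Then*

$$\Pr\Big[\sum_k\zeta_k=0\Big]\ge\frac{e^{-2N\mu^2/p}}{2N+1}, \tag{18}$$

$$\Pr\Big[\sum_{k:\,\nu_k=\nu}\zeta_k=0\text{ for all }\nu\Big]\ge\frac{e^{-2N\mu^2/p}}{2(2N+1)^D}. \tag{19}$$

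**Proof.** Put $Z=1-p+\sqrt{p^2-\mu^2}$, so that $Z\ge1-\mu^2/p\ge e^{-2\mu^2/p}$. Consider the symmetric law with mass $\sqrt{p^2-\mu^2}/(2Z)$ at each of $\pm1$. Its mass at zero is $(1-p)/Z\ge3/4$.

In both events the two signs occur equally often. Hence each probability equals $Z^N$ times its value under the symmetric law.

A symmetric lattice distribution with mass at least $1/2$ at zero has a nonnegative characteristic function. By Fourier inversion, zero is then a most likely value of any sum of independent copies. Since $\sum_k\zeta_k$ has at most $2N+1$ values, (18) follows.

Under the symmetric law, with probability at least $1-N2^{-D}\ge1/2$, no nonzero $\zeta_k$ has a mark above $D$. Conditionally on this, apply the same argument to the independent vectors $\zeta_ke^{\nu_k}\in\mathbb Z^D$. Their sum has at most $(2N+1)^D$ values, which proves (19). □

**Proof of Theorem 4.** Let $C_2$ be a large absolute constant. If $n\le C_2\ell$, parts 2 and 3 follow from part 1. For those parts we may therefore assume that $n>C_2\ell$.

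Take $s=1$ in part 1, and $s=\sqrt{2\ell/n}\le1$ in parts 2 and 3. Put $\mu=2ts$. Take $p=\omega/4$ in parts 1 and 3, and $p=\mu$ in part 2. In every case $\mu\le p\le\omega/4$. We will prove that

$$N>\frac{pH}{16\mu^2}. \tag{20}$$

Substituting the parameters then gives the three bounds.

*The simulator.* Choose a maximal $2\delta$-separated set $x^1,\dots,x^M$ in $B(0,1/2)$. A comparison of volumes gives $M\ge(4\delta)^{-n}\ge e^{H/2}$. The open balls of radius $\delta$ around these points are disjoint, and we call them cells.

Cell $j$ carries a sign $\sigma_j$ and a unit vector $v_j$. In part 1, $v_j=e^1$ and the signs are independent and uniform. In parts 2 and 3, $\sigma_j=1$ and the vectors are independent and uniform. These choices determine the simulator, and it suffices to bound the probability of success averaged over them.

The variable $\xi$ consists of a uniform $U\in[0,1]$ and, independently for each cell, a pair $(\zeta,\nu)$ as in Lemma 4, with $\zeta$ multiplied by $\sigma_j$. Outside the cells, let $F(x,\xi)=\mathbf 1\{U\le1/2\}$. In cell $j$, write

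$$z=\frac{x-x^j}{\delta},\qquad\psi=\psi_{v_j}(z),\qquad y=\max\{-1,\min\{1,\psi/s\}\}.$$

Fix a measurable signed binary expansion $y=\sum_{\nu\ge1}2^{-\nu}d_\nu(y)$, where $d_\nu(y)=\pm1$. Define

$$F(x,\xi)=\begin{cases}\mathbf 1\Big\{U\le\dfrac12+\dfrac{\sigma_jt(\psi-sy)}{1-p}\Big\}&\text{if }\zeta=0,\\[2mm]\mathbf 1\{U\le(1+\zeta y)/2\}&\text{if }\zeta\ne0,\text{ in parts 1 and 2},\\[1mm](1+\zeta\,d_\nu(y))/2&\text{if }\zeta\ne0,\text{ in part 3}.\end{cases}$$

The mean equals $1/2$ outside the cells. In cell $j$ it is

$$f(x)=\tfrac12+\sigma_jt(\psi-sy)+\tfrac12\sigma_j\mu y=\tfrac12+\sigma_jt\,\psi.$$

Thus $\nabla f$ is 1-Lipschitz and $\nabla f(x^j)=4\varepsilon\sigma_jv_j$. At any point, $F$ differs from $\mathbf 1\{U\le1/2\}$ with probability at most $p+t$. Since $2(p+t)\le\omega$, Assumption A holds.

*A balanced cell.* Suppose that (20) fails. Call a cell *balanced* if its $N$ sample pairs satisfy the event in (18), for parts 1 and 2, or the event in (19), for part 3.

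The failure of (20) gives $2N\mu^2/p\le H/8$. It also gives $N\le n^2\varepsilon^{-5}$, because $s^2\ge1/n$ and $t\ge\varepsilon^2$. Hence $\log(2N+1)\le H/8$ by (17). In part 3 we also have

$$D\log(2N+1)=O\big(\log^2n+\log^2(1/\varepsilon)\big),$$

which is at most $H/8$ because $n>C_2\log(1/\varepsilon)$.

By Lemma 4, each cell is balanced with probability at least $e^{-H/4}/2$, independently of the others. Since $M\ge e^{H/2}$, a balanced cell exists with probability at least $0.95$. Let $j$ be the first one and select $\Omega=B(x^j,\varepsilon)$. If there is none, select any ball.

*Part 1.* The sample functions are determined by the variables $U$ and $\zeta$ of the sample, and so is $j$. Give all these variables to the method. In a balanced cell their likelihood is the same for both values of $\sigma_j$, so $\sigma_j$ remains uniform. By Lemma 3, no point is $\varepsilon$-KKT for both signs. The probability of success is at most $0.05+1/2<2/3$, a contradiction.

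*Parts 2 and 3.* Condition on the sample, on the random choices of the method, and on the vectors of all cells other than $j$. The vector $v_j$ remains uniform.

Consider a point of cell $j$ with $|v_j^Tz|\le s$. There $\psi=sy$, so every sample point with $\zeta=0$ answers $\mathbf 1\{U\le1/2\}$. In part 2 there are no other sample points, because $\zeta$ is never negative and the cell is balanced. In part 3, the other answers add up to exactly half their number, because the signs cancel within each mark. In both cases the reply to the method does not depend on $v_j$. The same is true of every reply outside cell $j$.

Run the method with these replies at all its queries. Its queries and output are then independent of $v_j$. By (F3), the probability that some query in cell $j$ has $|v_j^Tz|>s$ is at most $2Qe^{-ns^2/2}=2\varepsilon$. If this does not happen, the run coincides with the true one. By Lemma 3 and (F3), its output is $\varepsilon$-KKT with probability at most $e^{-3n/8}$.

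The probability of success is thus at most $0.05+2\varepsilon+e^{-3n/8}<2/3$. This contradiction proves (20). □

The simulators in Theorem 3 and in parts 1 and 2 of Theorem 4 have the form $\mathbf 1\{U\le T(x)\}$, with $T$ Lipschitz and independent of $U$. The mean absolute derivative of $T$ in any unit direction is at most $p/\delta$ in Theorem 3, and at most $C_1(t+p/(2s))/\delta$ in Theorem 4. Both are at most $\omega/\varepsilon$. For $\omega=\varepsilon$, these three bounds therefore hold within the smaller class (2). Part 3 is proved only for the class defined by Assumption A.

## 6 Final remarks

We have determined how large a fixed Monte Carlo sample must be to serve all lower-level sets at once. Under Assumption A and (17), and when $\sqrt n\le\omega/\varepsilon^2$, the answer is of order $n\log(1/\varepsilon)\,\omega/\varepsilon^4$. It is attained with gradient approximations that use as many evaluations as forward differences. With polynomially many values of the sample average alone, the required size is nearly quadratic in $n$.

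The results have three limitations. First, Theorem 4 lets the lower-level set depend on the sample. For a single problem fixed in advance we have only Theorem 3, and we do not know whether the logarithm, the second term of (3), or the loss from averaging is then unavoidable. Second, Algorithm 1 may evaluate the simulators outside $\Omega$. Third, the true functions must have Lipschitz gradients. The areas considered in [9] can lose this property where boundaries are tangent or coincide, and such problems are not covered. The method has not been tested numerically.
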